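# The rate of convergence of DIRECT

Claude

*Autonomous unpublished manuscript*

## Summary

DIRECT is a standard method for global optimization when no Lipschitz constant is known. We determine its error after $n$ function values. Fix the dimension $d$, and let ties be broken so that an iteration divides at most one box of each size. For every value $\varepsilon\ge0$ of the parameter of the method, the worst case error has the exact order $n^{-1/(2d)}$ on the Lipschitz class and $n^{-1/d}$ on the level set class of Horn (2005). In both cases the cost is the square of the optimal cost. If all tied boxes are divided, the worst case error is only a power of $1/\log n$. For $d=1$ and $\varepsilon=0$, the mean error under the Wiener measure has the exact order $1/n$. Finally, the cost grows exponentially in $d$ even for a convex quadratic with condition number 2.

## Introduction

A function $f:[0,1]^d\to\mathbb R$ is to be minimized from finitely many of its values, and its Lipschitz constant is not available. Horn (2005) constructed a method for this situation that is *universal*: it has the optimal rate of convergence on each of his classes without using their parameters. In his Remark 3.2.2 he compares it with the algorithm DIRECT of Jones, Perttunen, Stuckman (1993), and notes that the latter comes without error bounds.

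Of the two, DIRECT is the one in wide use. We examine it by the three criteria that appear in Horn's thesis.

- **Universality.** We find the exact order of the worst case error. DIRECT is not universal. On Horn's class it is no better than an equidistant grid, and on the full Lipschitz class it is worse.
- **Tractability.** DIRECT needs exponentially many values, in terms of $d$, to reduce the error of a well conditioned convex quadratic by a fixed factor.
- **Mean error.** For the Wiener measure on $C[0,1]$ and $\varepsilon=0$, DIRECT is exactly quadratically faster than the best non-adaptive method.

The table gives the orders for fixed $d$. The first two columns refer to DIRECT with at most one box of each size divided per iteration. The last two columns are known, see Section 3.1.

| | $\varepsilon=0$ | $\varepsilon>0$ | grid | optimal |
|---|---|---|---|---|
| Lipschitz class | $n^{-1/(2d)}$ | $n^{-1/(2d)}$ | $n^{-1/d}$ | $n^{-1/d}$ |
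| Horn's class | $n^{-1/d}$ | $n^{-1/d}$ | $n^{-1/d}$ | $n^{-2/d}$ |
| Wiener measure, $d=1$ | $n^{-1}$ | at least $n^{-1/2}$ | $n^{-1/2}$ | faster than any power |

The loss has a simple source. Every iteration of DIRECT takes one step for every conceivable Lipschitz constant. If the objective grows like a power $p>1$ around its minimizer and $\varepsilon=0$, the different constants lead to different boxes, and $t$ iterations cost about $t^2$ values. This happens for every smooth objective with a unique nondegenerate minimizer.

The parameter $\varepsilon$ is meant to prevent such waste. It demands a possible improvement of at least $\varepsilon$ times the modulus of the best value. If the best value is $0$, the demand is void. If the best value stays away from $0$, all boxes keep comparable sizes and the method behaves like a grid. We also show that no other rule for the demanded improvement makes this variant universal on Horn's class, and that the best rule loses exactly one logarithm.

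Chapter 1 introduces the classes and Chapter 2 the algorithm. Chapter 3 contains the deterministic results and a discussion of earlier work. The Wiener measure is treated in Chapter 4.

## Chapter 1. The function classes $F_\gamma$

Let $Q=[0,1]^d$, with midpoint $\mathcal M$. We write $\|\cdot\|$ for the maximum norm and $\lambda^d$ for the Lebesgue measure. For $f:Q\to\mathbb R$ put $f^*=\inf f$ and
$$A(f,y)=\{x\in Q: f(x)\le f^*+y\}.$$

The class $F_0$ consists of all $f$ with $|f(x)-f(x')|\le L\|x-x'\|$. For $0<\gamma<d$, the class $F_\gamma$ consists of those $f\in F_0$ that satisfy
$$\lambda^d(A(f,y))\le D\,y^\gamma\qquad\text{for }0<y\le\varrho. \tag{1.1}$$
We always assume that the parameters are admissible, by which we mean
$$(2\varrho/L)^d<D\varrho^\gamma. \tag{1.2}$$
Horn's class $F^d_{L,D,\varrho}$ is $F_{d/2}$, and (1.2) is then part of his standing assumption. We put
$$\theta=d-\gamma .$$

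If a method $J_n$ returns the best of $n$ evaluated points, $\Delta(J_n,f)$ denotes the value at this point minus $f^*$. Further, $\Delta(J_n,F)=\sup_{f\in F}\Delta(J_n,f)$.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $C$ may depend on $d$, $\varepsilon$ and the class parameters. Statements about $n$ are meant for all large $n$.

## Chapter 2. The optimization algorithm

### 2.1 Definition

A ternary interval of order $k$ has the form $[i3^{-k},(i+1)3^{-k}]\subset[0,1]$. A *$k$-cube* is a product of $d$ such intervals. A *box of level $k$* is a product of ternary intervals of order $k$ (long sides) or $k+1$ (short sides), with at least one long side. A box $B$ has a center $c(B)$ and a *size* $r(B)$, the Euclidean distance from the center to a vertex. We abbreviate $f(c(B))$ to $f(B)$.

To *divide* a box $B$ of level $k$, evaluate $f$ at $c(B)\pm3^{-k-1}e_i$ for every long side $i$. Sort the long sides by the smaller of their two values. Trisect $B$ along the first of them, trisect the middle third along the second, and so on. The centers of the resulting boxes are $c(B)$ and the new points.

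DIRECT maintains a partition of $Q$ into boxes, which we call *leaves*. It starts with the single leaf $Q$ and the value $f(\mathcal M)$. At the beginning of iteration $t=1,2,\dots$, let $m_t$ be the least value found, let $R_t$ be the largest size of a leaf, and define the *margin*
$$\eta_t=\varepsilon|m_t|. \tag{2.1}$$
A leaf $B$ is *potentially optimal* if there is a slope $K>0$ with
$$f(B)-Kr(B)\le f(B')-Kr(B')\quad\text{for all leaves }B', \tag{2.2}$$
$$f(B)-Kr(B)\le m_t-\eta_t. \tag{2.3}$$
Potentially optimal leaves of equal size have equal values. There are two ways to treat such ties.

- $J^{\rm all}$ divides all potentially optimal leaves. This is the algorithm of 1993.
- $J^{\rm one}$ divides one potentially optimal leaf of each size that has one.

The subscript $n$ means that the method is stopped after $n$ function calls. Ties and the order of the calls are settled by a fixed rule that uses only the observed data. A *margin rule* is any replacement of (2.1) that computes $\eta_t\ge0$ from the observed data.

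We record three consequences of the definitions.

**(B1)** A box of level $k$ has $3^{-k}/2\le r(B)\le\sqrt d\,3^{-k}/2$, and there are $d$ sizes per level. The volumes of boxes are powers of $1/3$, and the size increases strictly with the volume. A set of volume $V$ contains $\lesssim3^{dk}V$ boxes of level $k$. A ball of radius $s$ contains the centers of $\lesssim1+(3^ks)^d$ of them.

**(B2)** After each iteration, the number of leaves equals the number of calls. An iteration raises the maximal level by at most one. The points evaluated in dividing a box of level $k$ are centers of $j$-cubes for every $j>k$.

**(B3)** Until its own division begins, a $k$-cube lies inside a leaf and contains no evaluated point except possibly its center.

The best among the largest leaves is always potentially optimal, as one sees by taking $K$ large. Hence $R_t\to0$. By (B1) and (B2), the first $t$ iterations of $J^{\rm one}$ use $\lesssim t^2$ calls.

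### 2.2 Properties of the selection

The next two lemmas hold for both variants and for every margin rule.

**Lemma 2.2.1.** *Let $f$ be bounded, put $\omega=\sup f-\inf f$, and consider iteration $t$.*

1. *Let $\Phi$ be convex and strictly increasing on $[0,\infty)$ with $\Phi(0)=0$, and let $u\le m_t-\eta_t$. If some leaf satisfies $f(B)-\Phi(r(B))\le u$, then a leaf with this property is divided.*
2. *Every potentially optimal leaf $B$ satisfies*
$$(f(B)-m_t+\eta_t)\,(R_t-r(B))\le\omega\,r(B).$$

*Proof.* 1. Let $B$ minimize $f-\Phi(r)$ among the leaves, and let $K>0$ be a subgradient of $\Phi$ at $r(B)$. For every leaf $B'$,
$$f(B')-f(B)\ge\Phi(r(B'))-\Phi(r(B))\ge K(r(B')-r(B)),$$
which is (2.2). Convexity gives $Kr(B)\ge\Phi(r(B))$, which implies (2.3). So a leaf with the size and value of $B$ is divided.

2. Condition (2.3) gives $f(B)-m_t+\eta_t\le Kr(B)$. Condition (2.2), applied to a largest leaf, gives $K(R_t-r(B))\le\omega$. Combine the two. □

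We now estimate the cost of the iterations from below. Suppose that for some $x^*\in Q$, $p>1$, $\mu>0$ and $c_1\in(0,1]$,
$$c_1\mu\|x-x^*\|^p\le f(x)-f^*\le\mu\|x-x^*\|^p\qquad\text{for all }x\in Q. \tag{2.4}$$

**Lemma 2.2.2.** *Assume (2.4). There is a constant $C_1=C_1(d,p,c_1)$ with the following property. Let $j\ge0$ be an integer, $1\le N\le3^{dj}$ and $s=3^{-j}N^{1/d}$. Once $C_1(N+j)$ iterations with margin at most $\mu s^p$ have been completed, at least $N$ of the $j$-cubes have been divided.*

*Proof.* Constants in this proof depend only on $d,p,c_1$. Put
$$v=\mu s^p,\qquad K=2(2^p+1)3^jv,\qquad\Phi(r)=Kr+\mu(2r)^p .$$
Call a box *low* if $f(B)-\Phi(r(B))\le f^*-v$.

We first count the low boxes. A low box of level $i$ has $\Phi(r(B))\ge v$. Since $s\ge3^{-j}$, this forces $r(B)\gtrsim3^{-j}$, so $i\le j+C$. It also has $c_1\mu\|c(B)-x^*\|^p\le\Phi(r(B))$, hence
$$\|c(B)-x^*\|\lesssim s\,3^{(j-i)/p}+3^{-i}.$$
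By (B1) there are $\lesssim1+N3^{-(j-i)d(1-1/p)}$ such boxes. As $p>1$, summing over $i$ gives fewer than $C_1(N+j)$ low boxes.

The set $\{x\in Q:\|x-x^*\|\le s\}$ has volume at least $s^d$, so it meets at least $N$ of the $j$-cubes. Suppose that one of these stays undivided. The leaf $B$ containing it satisfies
$$f(B)-f^*\le\mu(s+r(B))^p\le2^pv+\mu(2r(B))^p,\qquad Kr(B)\ge(2^p+1)v,$$
so it is low. By Lemma 2.2.1, every iteration with $\eta_t\le v$ then divides a low box. No box is divided twice, and we reach a contradiction. □

**Corollary 2.2.3.** *Assume (2.4) and that all margins vanish. For large $t$, the first $t$ iterations use at least $ct^2$ calls. The constant $c>0$ and the threshold for $t$ depend only on $d,p,c_1$.*

*Proof.* Apply Lemma 2.2.2 with $N=t/(2C_1)$ and every integer $j$ between $d^{-1}\log_3N$ and $N$. This gives at least $N^2/2$ divisions. □

## Chapter 3. Optimality results

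### 3.1 Some known results

On $F_0$ the optimal error has order $n^{-1/d}$, and a grid attains it, see Novak (1988). For a known Lipschitz constant, Perevozchikov (1990) obtains the order $n^{-1/\theta}$ under a level set condition like (1.1). Horn (2005) proves that $n^{-2/d}$ is optimal on $F_{d/2}$, that it can be attained without knowing $L,D,\varrho$, and that non-adaptive methods reach only $n^{-1/d}$. Later parameter-free methods with error bounds include those of Munos (2011) and of Bartlett, Gabillon, Valko (2019).

For DIRECT, Jones et al. (1993) show that the evaluated points become dense. Al-Dujaili, Suresh, Sundararajan (2016) derive finite-time upper bounds for a family of partition methods that includes DIRECT. This is the closest earlier work. We know of no matching lower bound, and of no result on the mean error of DIRECT. Slow refinement, the cost of ties and poor behavior in high dimension have been observed in experiments, see the survey of Jones, Martins (2021).

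Two ideas used here are borrowed. The upper bounds count nearly optimal boxes, as Perevozchikov, Horn and Munos do. Finkel, Kelley (2006) noticed that a large margin keeps small boxes from being selected, and part 2 of Lemma 2.2.1 is a version of their observation.

### 3.2 Error bounds for $F_\gamma$

**Theorem 3.2.1.** *Let $0\le\gamma<d$, and let the margin be given by (2.1).*

1. *For $\varepsilon=0$ we have $\Delta(J_n^{\rm one},F_\gamma)\asymp n^{-1/(2\theta)}$.*
2. *For $\varepsilon>0$ we have $\Delta(J_n^{\rm one},F_\gamma)\asymp n^{-1/\max\{2\theta,\,d\}}$.*
3. *For $\varepsilon\ge0$ we have $\Delta(J_n^{\rm all},F_\gamma)\asymp(\log n)^{-1/\theta}$.*
4. *For $\varepsilon>0$, both variants have worst case error $\asymp n^{-1/d}$ on the subclass $\{f\in F_\gamma:f^*\ge1\}$.*

**Theorem 3.2.2.** *Let $0<\gamma<d$. For every margin rule,*
$$\Delta(J_n^{\rm one},F_\gamma)\gtrsim\Big(\frac{\log n}{n}\Big)^{1/\theta}.$$
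*The rule $\eta_t=t^{-1/\theta}$ attains this order.*

In both theorems we estimate the number of calls needed for error $\delta$, where $\delta$ is small.

#### The upper bounds

Fix $f\in F_\gamma$. Call iteration $t$ *open* if $m_t>f^*+\delta$. The open iterations come first, and we have to bound their total cost.

In an open iteration, a leaf $B^*$ that contains a minimizer satisfies $\delta<f(B^*)-f^*\le Lr(B^*)$. Hence $R_t\ge r(B^*)>\delta/L$. Since $\omega\le L$, part 2 of Lemma 2.2.1 shows that every divided box has
$$r(B)\ge\frac{\eta_t}{\eta_t+L}\,R_t. \tag{3.1}$$

**Lemma 3.2.3.** *For $\delta\le\eta\le1$, the number of open iterations with $\eta_t\le\eta$ is $\lesssim\eta^\gamma\delta^{-d}$.*

*Proof.* Let $K=2L\eta/\delta\ge2L$. In such an iteration,
$$f(B^*)-Kr(B^*)\le f^*-\tfrac12Kr(B^*)\le f^*-\eta\le m_t-\eta_t .$$
By Lemma 2.2.1, a box with $f(B)-f^*\le Kr(B)-\eta$ is divided. It has $r(B)\ge\delta/(2L)$ and lies in $A(f,2Kr(B))$.

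We have $\lambda^d(A(f,y))\lesssim y^\gamma$ for all $y>0$, so there are $\lesssim K^\gamma3^{\theta k}$ such boxes of level $k$. Summing over $3^k\lesssim1/\delta$ gives $\lesssim K^\gamma\delta^{-\theta}\asymp\eta^\gamma\delta^{-d}$. □

*Proof of the upper bounds in Theorems 3.2.1 and 3.2.2.* There are $\lesssim\delta^{-\theta}$ open iterations with $\eta_t\le\delta$. By (3.1), the other open iterations divide only boxes of size $\gtrsim\delta^2$. By (B2), all leaves created in open iterations therefore have level $\lesssim\delta^{-\theta}$. So there are at most $\exp(C\delta^{-\theta})$ leaves, which proves the upper bound in part 3.

For $J^{\rm one}$, the same bound on the level shows that the open iterations with $\eta_t\le\delta$ cost $\lesssim\delta^{-2\theta}$ calls. This proves part 1.

Open iterations whose margin is at least a fixed positive constant divide only boxes of size $\gtrsim\delta$. There are $\lesssim\delta^{-d}$ such boxes. This proves part 4, and it bounds the cost of the iterations with $\eta_t>1$ in part 2.

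By (3.1), an iteration of $J^{\rm one}$ costs $\lesssim\log(2+1/\eta_t)$ calls. Group the margins in $(\delta,1]$ into the intervals $(2^{-i-1},2^{-i}]$. By Lemma 3.2.3, these iterations cost
$$\lesssim\delta^{-d}\sum_{i\ge0:\ 2^{-i}>\delta}(i+1)\,2^{-i\gamma}.$$
This is $\lesssim\delta^{-d}$ for $\gamma>0$ and $\lesssim\delta^{-2\theta}$ for $\gamma=0$. Part 2 follows.

For $\eta_t=t^{-1/\theta}$, at most $\delta^{-\theta}$ margins exceed $\delta$. Hence there are $\lesssim\delta^{-\theta}$ open iterations, and each costs $\lesssim\log(1/\delta)$ calls. □

#### The lower bounds

We run the algorithm on a base function $h$, and then hide a deeper minimum in a cube that was left undivided.

Let $\gamma>0$. By (1.2) there are $L'<L$, $D'<D$ and $c_0>0$ such that
$$(2y/L'+2c_0y^{\gamma/d})^d\le D'y^\gamma \tag{3.2}$$
for $y=\varrho$, and hence for all $y\le\varrho$. Let $\varphi$ be the inverse of $y\mapsto y/L'+c_0y^{\gamma/d}$, and put
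$$h(x)=\varphi(\|x-\mathcal M\|).$$
Then $\lambda^d\{h\le y\}\le D'y^\gamma$ for $y\le\varrho$, and $h$ satisfies (2.4) with $p=d/\gamma$.

For $\gamma=0$ put $L'=L/2$ and $h(x)=\delta\|x-\mathcal M\|^2$. This function satisfies (2.4) with $p=2$ and $c_1=1$.

In both cases $h$ has Lipschitz constant at most $L'$, and $p,c_1$ do not depend on $\delta$. Put $L''=(L+L')/2$ and $w=2\delta/(L-L'')$. Let $k$ be the largest integer with $3^{-k}\ge4w$, so that $3^{-k}\asymp\delta$. The number $M$ of $k$-cubes contained in $\{h\le\delta\}$ satisfies
$$M\asymp\delta^{-\theta}.$$

**Lemma 3.2.4.** *Let $\delta$ be small. Let $g\ge\max\{0,h-\delta\}$ have Lipschitz constant at most $L''$ and satisfy $g(\mathcal M)=0$. Run either variant, with any margin rule, on $g+b$, where $b\in\mathbb R$. Suppose that after $n$ calls the division of some $k$-cube in $\{g\le\delta\}$ has not begun. Then there is an $f\in F_\gamma$ with $f^*=b-\delta$ and $\Delta(J_n,f)=\delta$.*

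*Proof.* Let $z$ be the center of that cube, shifted by $3^{-k}e_1/4$. Put
$$f(x)=b+\min\{g(x),\ L\|x-z\|-\delta\}.$$
Then $f\in F_0$ and $f^*=b-\delta$. For $\|x-z\|\ge w$ we have
$$L\|x-z\|-\delta\ge L''\|x-z\|+\delta\ge g(x).$$
So $f$ differs from $g+b$ only inside the cube and away from its center. By (B3), the first $n$ calls are the same for both functions, and the best value among them is $b$.

It remains to check (1.1) when $\gamma>0$. For $y<\delta$, the set $A(f,y)$ has volume at most $(2y/L)^d\le Dy^\gamma$. For $\delta\le y\le\varrho$, it lies in the union of $\{h\le y\}$ and a cube of side $2w$. Its volume is then at most $D'y^\gamma+(2w)^d$. This is at most $Dy^\gamma$ for small $\delta$, because $\gamma<d$. □

*Proof of the lower bounds in Theorem 3.2.1.*

a) Run $J^{\rm one}$ on $h$. The first call returns $0$, so all margins vanish, whatever $\varepsilon$ is. An iteration divides at most one $k$-cube. Thus one of the $M$ cubes is undivided after $M-1$ iterations. By Corollary 2.2.3, these iterations use $\gtrsim M^2$ calls. Lemma 3.2.4 shows that the error is at least $\delta$ for $n\le c\,\delta^{-2\theta}$. This proves part 1.

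b) Let $\varepsilon>0$, and run either variant on $h+2$. Then $\eta_t=2\varepsilon$. By (3.1), a $k$-cube can be selected only when $R_t\lesssim\delta$, and by then there are $\gtrsim\delta^{-d}$ leaves. Lemma 3.2.4 gives part 4. Together with a) it gives part 2.

c) For part 3, let $Q_0$ be the central $k$-cube, and let $h_0\in(0,\delta]$ be the value of $h$ on its boundary. Choose a Lipschitz function $\psi\ge0$ that vanishes on $Q_0$ and takes distinct values at the centers of the $k$-cubes. Put
$$g=\max\{h-h_0,0\}+\sigma\psi .$$
For all but finitely many $\sigma$, the values of $g$ at these centers are distinct. Take such a $\sigma>0$, so small that $g$ has Lipschitz constant at most $L''$ and $g\le\delta$ on $\{h\le\delta\}$.

Run $J^{\rm all}$ on $g$. All margins vanish. Two $k$-cubes are never tied, so one of the $M$ cubes is again undivided after $M-1$ iterations.

The function $g$ vanishes exactly on $Q_0$, and a box containing $Q_0$ has center $\mathcal M$. Hence the leaves with value $0$ are exactly those that meet the interior of $Q_0$. The largest of them are potentially optimal, as one sees by taking $K$ small, and all of these are divided. After $t$ iterations, every leaf with value $0$ therefore has volume at most $3^{-t}$.

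These leaves cover $Q_0$. So the first $M-1$ iterations use at least $3^{M-1-dk}\ge\exp(c\,\delta^{-\theta})$ calls. Lemma 3.2.4 completes the proof. □

*Proof of the lower bound in Theorem 3.2.2.* Suppose that $\Delta(J_n^{\rm one},F_\gamma)<\delta$, and run the method on $h$. By Lemma 3.2.4, the division of each of the $M$ cubes begins within $n$ calls. This happens in $M$ different iterations. We show that $n\gtrsim\delta^{-\theta}\log(1/\delta)$.

*Case 1: one of these iterations has $\eta_t>\sqrt\delta$.* Let $B$ be the $k$-cube selected there, and let $K$ be its slope. By (2.3), $Kr(B)\ge\sqrt\delta$, so $K\ge6L$ for small $\delta$. If a leaf $B'$ has $r(B')\ge3r(B)$, then (2.2) gives $h(B')\ge\frac23Kr(B')$. Everywhere on $B'$ we then have
$$h\ge\big(\tfrac23K-L\big)r(B')\ge\tfrac12Kr(B')>\sqrt\delta .$$
So the set $\{h\le\sqrt\delta\}$, whose volume is $\gtrsim\delta^{\gamma/2}$, is covered by leaves of size $\lesssim\delta$. This yields $n\gtrsim\delta^{-\theta-\gamma/2}$.

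*Case 2: all of these iterations have $\eta_t\le\sqrt\delta$.* At least $M-1$ of them are completed within $n$ calls. Let $N=(M-1)/(2C_1)$. Consider the integers $j$ for which $s=3^{-j}N^{1/d}$ satisfies $s\le1$ and $\mu s^p\ge\sqrt\delta$. There are $\gtrsim\log(1/\delta)$ of them, and each is at most $N$ for small $\delta$. For each such $j$, Lemma 2.2.2 yields $N$ divided $j$-cubes. Hence $n\gtrsim N\log(1/\delta)$. □

### 3.3 Objectives with a nondegenerate minimizer

Condition (2.4) holds with $p=2$ for every $C^2$ function with a unique global minimizer that is interior and has a positive definite Hessian. For such a function the asymptotic error can be determined as well. The constants now depend on $f$.

**Theorem 3.3.1.** *Let $f$ satisfy (2.4) with $p=2$. Let $x^*$ lie outside a certain null set, which does not depend on $f$.*

1. *For $\varepsilon=0$ we have $-\log\Delta(J_n^{\rm one},f)\asymp\sqrt n$.*
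2. *For $\varepsilon>0$ and $f^*\ne0$, both variants satisfy*
$$n^{-2/d}(\log n)^{-4}\lesssim\Delta(J_n,f)\lesssim n^{-2/d}.$$

*The upper bounds on the error hold for every $x^*$.*

*Proof.* By the Borel–Cantelli lemma, almost every $x^*$ has distance at least $3^{-k}k^{-2}$ from all centers of $k$-cubes, for all large $k$. As long as only such centers have been evaluated, the error is
$$\gtrsim9^{-k}k^{-4}. \tag{3.3}$$

1. Apply Lemma 2.2.1 with $\Phi(r)=\mu r^2$, $u=f^*$ and a leaf containing $x^*$. Every iteration divides a box with $f(B)-f^*\le\mu r(B)^2$. Such a box has $\|c(B)-x^*\|\lesssim r(B)$, so there are boundedly many per level. After $t$ iterations the error is therefore $\lesssim9^{-ct}$.

With $n$ calls, $\gtrsim\sqrt n$ iterations are completed, and by Corollary 2.2.3 only $\lesssim\sqrt n$ are begun. The first fact gives the upper bound. The second gives the lower bound, by (B2) and (3.3).

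2. Since $R_t\to0$, we have $m_t\to f^*$. So $\eta_t\ge\varepsilon|f^*|/2$ for large $t$. By Lemma 2.2.1, every box divided up to iteration $t$ has size $\gtrsim R_t$. During iteration $t$, the number $n$ of calls made is therefore $\asymp R_t^{-d}$, and all evaluated points are centers of $k$-cubes with $3^k\asymp n^{1/d}$. The error is at most $\mu R_t^2$, and (3.3) bounds it from below. □

### 3.4 Tractability

Consider the convex quadratic
$$f_d(x)=\sum_{i=1}^d(x_i-0.7)^2+\frac1d\Big(\sum_{i=1}^d(x_i-0.7)\Big)^2 .$$
Its minimum is $0$. For $d\ge2$ its Hessian has the eigenvalues $2$ and $4$. The error after the first call is $f_d(\mathcal M)=2d/25$.

**Theorem 3.4.1.** *Let $d$ be sufficiently large. For both variants, every margin rule and $n\le3^{\lfloor d/100\rfloor}$,*
$$\Delta(J_n,f_d)>f_d(\mathcal M)/1500 .$$

*Proof.* If at least $d/20$ coordinates of $x$ are at most $2/3$, then $f_d(x)\ge d/18000>f_d(\mathcal M)/1500$. So a successful call needs more than $0.95d$ coordinates above $2/3$.

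Let $\nu(B)$ be the number of coordinates of $c(B)$ above $2/3$. From a box to one of its parts, $\nu$ stays the same or increases by one. It can increase only if the box has level $0$. Before a successful call, the method must therefore have selected boxes $B_0\supset B$ of level $0$ with
$$\nu(B_0)=\lfloor0.7d\rfloor,\qquad\nu(B)=\lfloor0.95d\rfloor .$$

Suppose that a point has $ad$ coordinates equal to $5/6$, $bd$ coordinates equal to $1/6$, and all others equal to $1/2$. Its value is $d\,G(a,b)/225$, where
$$G(a,b)=9-5a+55b+(5a-5b-3)^2 .$$
Let $b_0$ be the value of $b$ for $c(B_0)$. A short side of $B_0$ is also a side of $B$. Hence $b_0\le0.05+1/d$, the box $B$ has $b\ge b_0$, and $B_0$ has at most $0.75d+1$ short sides. Since $G$ increases in $b$, and
$$G(0.95,b)-G(0.7,b)=1.5625-12.5\,b,$$
the value of $G$ for $B$ is at least $G(0.7,b_0)+0.93-O(1/d)$.

Now let $B'\subset B_0$ be a box with $\lambda^d(B')\ge3^{-\lfloor d/100\rfloor}\lambda^d(B_0)$. It has level $0$ and at most $d/100$ more short sides than $B_0$. From $B_0$ to $B'$, the parameters $a$ and $b$ increase by at most $0.01$ in total. In this range both partial derivatives of $G$ are at most $55$. So the value of $G$ for $B'$ is at most $G(0.7,b_0)+0.55+O(1/d)$.

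Thus $f_d(B')<f_d(B)$. Moreover $B'$ has fewer short sides than $B$, so $r(B')\ge r(B)$. By (2.2), no such $B'$ is a leaf when $B$ is selected. At that moment $B_0$ consists of more than $3^{\lfloor d/100\rfloor}$ leaves, and each of them has cost one call. □

**Remark 3.4.2.** The proofs for $J^{\rm one}$ remain valid if $r(B)$ is half the longest side of $B$, as in the locally biased form of Gablonsky, Kelley (2001). Strict monotonicity of the size in the volume was used only for $J^{\rm all}$.

## Chapter 4. Mean errors

Let $d=1$, and let $W$ be a standard Brownian motion on $[0,1]$, with minimum $W^*$ and minimizer $x^*$. Almost surely, distinct centers have distinct values. The two variants then coincide, and we write $J_n$.

The best non-adaptive methods have mean error of order $n^{-1/2}$ (Ritter 1990). Methods designed for the Wiener measure converge faster than any power, see Calvin, Hefter, Herzwurm (2017) and Grill, Valko, Munos (2018).

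### 4.1 The Wiener measure

**Theorem 4.1.1.** *For $\varepsilon=0$ we have $E\,\Delta(J_n,W)\asymp n^{-1}$. For $\varepsilon>0$ we have $E\,\Delta(J_n,W)\gtrsim n^{-1/2}$.*

We measure intervals by their length $|B|=2r(B)$. An iteration divides at most one interval of each length. Taking the least $k$ with $3^k\ge t$, we see that some leaf in iteration $t$ is longer than $1/(3t)$. By Lemma 2.2.1, an interval $B$ with $|B|\le1/(6t)$ can be divided in iteration $t$ only if
$$W(B)-m_t+\eta_t\le6\omega t|B|,\qquad\text{where }\omega=\max W-W^*. \tag{4.1}$$
For $\varepsilon=0$, inequality (4.1) holds trivially for longer intervals too.

As in the scheme of Horn (2005), Section 5.2, we describe a path by a Hölder constant and a level set constant. Let $H$ be the Hölder constant of $W$ for the exponent $2/5$, and put
$$\Lambda=\sup_{y>0}\,y^{-7/4}\lambda^1(A(W,y)),\qquad Z=(1+\Lambda)(1+H)^{7/4}.$$
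Note that $\omega\le Z$. For $K>0$ put
$$V_K=\max_x\,\big(W(x)-W^*-K|x-x^*|\big).$$

**Lemma 4.1.2.**

1. *All moments of $Z$ are finite.*
2. *We have $P(V_K>y)\lesssim e^{-Ky/3}$.*
3. *Let $K,\ell_0>0$ and $y\ge0$. The number of ternary intervals with $|B|\ge\ell_0$ and $W(B)-W^*\le K|B|+y$ is*
$$\lesssim Z\big(K+y^{7/4}\ell_0^{-1}+\ell_0^{-3/10}\big).$$

*Proof.* 1. It is classical that $H$ has all moments. For $\Lambda$, fix $y\le1$ and extend $W$ to $[0,\infty)$. For $j\ge0$, let $T_j$ be the time spent below $-(j-1)y$ before hitting $-(j+1)y$. If $-(j+1)y<W^*\le-jy$, then $\lambda^1(A(W,y))\le T_j$.

Let $T$ be the time that a Brownian motion spends below $0$ before hitting $-1$. It has all moments, and each $T_j$ is stochastically at most $4y^2T$. The Cauchy–Schwarz inequality gives
$$E\,\lambda^1(A(W,y))^q\lesssim y^{2q}\sum_{j\ge0}P(W^*\le-jy)^{1/2}\lesssim y^{2q-1}.$$
Summing over $y=2^{-i}$ shows that $E\Lambda^q<\infty$ for every $q>4$.

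2. We use two known facts.

- Given $x^*$, the two parts of $W-W^*$ that start at $x^*$ are Brownian meanders, after Brownian scaling to unit time (Denisov 1984).
- The law of the meander has density $\sqrt{\pi/2}/X(1)$ with respect to that of the three-dimensional Bessel process $X$ on $[0,1]$ (Imhof 1984).

This density is square integrable. Writing $X$ as the norm of a three-dimensional Brownian motion gives
$$P\big(\sup_s(X(s)-Ks)>y\big)\le6e^{-2Ky/3}.$$
The product $Ky$ is invariant under Brownian scaling, so the Cauchy–Schwarz inequality proves the claim.

3. There are $\lesssim K$ ternary intervals longer than $1/K$. An interval of length $\ell$ with the stated property lies in $A(W,K\ell+y+H\ell^{2/5})$. The number of these is
$$\lesssim\Lambda\big(K^{7/4}\ell^{3/4}+y^{7/4}\ell^{-1}+H^{7/4}\ell^{-3/10}\big).$$
Sum over the ternary lengths $\ell$ between $\ell_0$ and $1/K$. □

### 4.2 An upper error bound

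In this section $\varepsilon=0$. Let $e_t=m_{t+1}-W^*$ be the error after $t$ iterations.

**Lemma 4.2.1.** *For every $q\ge1$ we have $E\,e_t^q\le C_q\,t^{-q}$.*

*Proof.* Let $u\ge1$, $K=t/u$ and $y=u^2/t$. Suppose that $e_t>2y$ and $V_K\le y$. A leaf containing $x^*$ satisfies $W(B)-K|B|\le W^*+y$. By Lemma 2.2.1, each of the first $t$ iterations divides an interval with this property.

These intervals also have $W(B)-W^*>2y$. Hence they satisfy $|B|>y/K$ and $W(B)-W^*\le2K|B|$. Part 3 of Lemma 4.1.2 gives
$$t\lesssim Z\big(t/u+(t^2/u^3)^{3/10}\big)\le2Zt\,u^{-9/10}.$$
Therefore
$$P(e_t>2u^2/t)\lesssim e^{-u/3}+P(Z\ge cu^{9/10}).$$
The right side does not depend on $t$ and decreases faster than any power of $u$. □

In contrast to Corollary 2.2.3, an iteration on a Wiener path costs only a bounded number of calls on average. The reason is that a short interval other than the best leaf is divided only if its value almost equals the best value, and such near ties are rare.

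**Lemma 4.2.2.** *Let $\tau$ be the number of iterations completed within $n$ calls. Outside an event of probability $\lesssim n^{-2}$, we have $\tau\gtrsim n/Z^2$.*

*Proof.* Iteration $\tau+1$ divides at most $\tau+1$ intervals, and a division costs two calls. So the first $\tau$ iterations make at least $n/5$ divisions. Put
$$t_1=\lceil n^{0.9}\rceil,\qquad\ell_0=n^{-2.2}.$$
By Lemmas 4.1.2 and 4.2.1, we may assume that $Z\le n^{0.05}$ and $e_{t_1}\le n^{-0.8}$. We sort the divisions of intervals $B$ in iterations $t\le\tau$ into four groups.

a) $|B|\ge\ell_0$ and $t\le t_1$. There are $\lesssim n^{0.9}\log n$ of these.

b) $|B|\ge\ell_0$ and $t>t_1$. By (4.1), $W(B)-W^*\le6Z\tau|B|+n^{-0.8}$. By Lemma 4.1.2, there are $\lesssim Z^2\tau+Zn^{0.8}$ of these.

c) $|B|<\ell_0$ and $B$ is the best leaf. There are at most $\tau$ of these.

d) $|B|<\ell_0$ and $B$ is not the best leaf.

It suffices to show that group d) has at most $n/10$ members, outside an event of exponentially small probability.

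The best leaf is divided in every iteration, and by (2.2) it is the shortest divided leaf. For the analysis, we order the divisions within each iteration by increasing length. This does not change the outcome of any iteration. For $i\ge2$, let $x_i$ be the point of the $i$-th call, let $\ell_i$ be the length of its new leaf, and put
$$g_i=\Big|W(x_i)-\min_{j<i}W(x_j)\Big|.$$
The point $x_i$ has distance at least $\ell_i/2$ from $0$ and from all earlier points. Given the earlier calls, $W(x_i)$ is therefore normal with variance at least $\ell_i/4$, and
$$P(g_i\le y\mid\text{earlier calls})\le2y/\sqrt{\ell_i}. \tag{4.2}$$

Of the two points $x_i$ and the previous best point, we say that the one with the larger value *loses* at call $i$. By our ordering, the leaf of the loser has length at most $\ell_i$ at the end of that iteration. In every later iteration $t$, its value exceeds $m_t$ by at least $g_i$.

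The center of an interval $B$ in group d) has lost at some call $i\le n$ of an earlier iteration. By (4.1), $g_i\le6n^{1.05}|B|$. The pair $(i,|B|)$ determines $B$. So group d) has at most $\sum_{i=2}^nY_i$ members, where $Y_i$ is the number of ternary lengths $\ell\le\min\{\ell_i,\ell_0\}$ with $g_i\le6n^{1.05}\ell$.

For $j\ge1$, inequality (4.2) gives
$$P(Y_i\ge j\mid\text{earlier calls})\le12\,n^{1.05}\,3^{1-j}\sqrt{\ell_0}=36\,n^{-0.05}\,3^{-j}.$$
Hence $E(2^{Y_i}\mid\text{earlier calls})\le1+36n^{-0.05}$, and
$$P\Big(\sum_{i=2}^nY_i>n/10\Big)\le2^{-n/10}\exp(36\,n^{0.95}).$$
Outside this event we have $n/5\le CZ^2\tau+o(n)+n/10$, which is the claim. □

*Proof of the upper bound in Theorem 4.1.1.* We have $\Delta(J_n,W)\le e_\tau\le\omega$. By the Cauchy–Schwarz inequality, the exceptional event of Lemma 4.2.2 contributes $\lesssim1/n$ to the mean.

Split its complement according to $2^j\le Z<2^{j+1}$. On the $j$-th part, $\tau\gtrsim n4^{-j}$. Since $e_t$ is non-increasing, Lemma 4.2.1 and the Cauchy–Schwarz inequality give
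$$E\,\Delta(J_n,W)\lesssim\frac1n+\sum_{j\ge0}\frac{4^j}{n}\,P(Z\ge2^j)^{1/2}\lesssim\frac1n.\qquad\square$$

### 4.3 A lower error bound

*Proof of the lower bounds in Theorem 4.1.1.* Let $\ell\le1/3$ be a ternary length. For a ternary interval $I=[a,a+3\ell]$ with right third $B$, let $G_I$ be the event
$$W(B)\ge W(I)+\sqrt\ell,\qquad\min_{x\in B}W(x)\le\inf_{x\notin B}W(x)-\sqrt\ell .$$
It occurs whenever the following three independent events occur.

- $W\ge W(a)-\sqrt\ell$ on $[0,a]$.
- $W\ge W(a+3\ell)-\sqrt\ell$ on $[a+3\ell,1]$.
- The process $U(s)=(W(a+\ell s)-W(a))/\sqrt\ell$ satisfies $|U|\le1$ on $[0,2]$, $U(2.5)\ge2$, $\min_{[2,3]}U\le-2$ and $U(3)\ge0$.

By the reflection principle, each of the first two has probability $\gtrsim\sqrt\ell$. The third has a positive probability that does not depend on $\ell$. The $1/(3\ell)$ events $G_I$ are disjoint. So their union has probability at least some constant $\pi_0>0$, for every $\ell$.

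On $G_I$, the error is at least $\sqrt\ell$ until the division of $B$ begins. Choose $\omega_0\ge1$ with $P(\omega>\omega_0)\le\pi_0/4$. The first $n$ calls belong to iterations $t\le n$.

Let $\varepsilon=0$. Once $B$ is a leaf, $m_t\le W(I)$. On $G_I\cap\{\omega\le\omega_0\}$, inequality (4.1) thus allows the division of $B$ only if $\sqrt\ell\le6\omega_0n\ell$. Take the largest $\ell$ for which this fails. Then the error is at least $\sqrt\ell\asymp1/n$, with probability at least $3\pi_0/4$.

Let $\varepsilon>0$. Almost surely $m_t$ decreases to $W^*<0$. So there are $t_0$ and $b>0$ such that $m_t\le-b$ for all $t\ge t_0$, outside an event of probability at most $\pi_0/4$. Take the largest $\ell\le1/(6n)$ with $6\omega_0n\ell<\varepsilon b$.

For large $n$, no leaf of length $\ell$ exists before iteration $t_0$. From then on, (4.1) forbids its division, outside the two exceptional events. The error is at least $\sqrt\ell\asymp n^{-1/2}$, with probability at least $\pi_0/2$. □

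**Remark 4.3.1.** For the Wiener measure and $\varepsilon>0$ we have proved only a lower bound. It shows that the margin (2.1) removes the whole gain in the rate over non-adaptive methods.
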